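\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\dd}{\mathbf d}
\newcommand{\pp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\nn}{\mathbf n}
\newcommand{\X}{\mathcal X}
\newcommand{\Rs}{\mathcal R}
\newcommand{\Bs}{\mathcal B}
\newcommand{\Ks}{\mathcal K}
\newcommand{\Us}{\mathcal U}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Hs}{\mathcal H}

\title{On the Complexity of Computing Nash Equilibria\\ under the Nikaido--Isoda Regularity Condition}
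\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularity condition of von Heusinger and Kanzow ensures that every stationary point of the regularized Nikaido--Isoda function of a smooth convex game is a Nash equilibrium. Marrinan, Shanbhag, and Yousefian recently used it as a substitute for monotonicity and potentiality. We determine the oracle complexity of reaching an equilibrium of fixed accuracy under this condition. Suppose that the regularity inequality holds with margin $\mu$ outside the set of approximate equilibria. Gradient descent on the Nikaido--Isoda function then takes $\Theta(\mu^{-2})$ steps in the worst case. We show that alternating a relaxation step with a gradient step takes $\mathcal O(\mu^{-4/3})$ steps, also with sampled gradients, and that no randomized method has a better dimension-free query bound. With parallel queries, the optimal number of rounds is $\Theta(\mu^{-1})$. If the margin is not bounded below, exponentially many queries are necessary, even for symmetric two-player games that have a unique equilibrium and are regular for every value of the regularization parameter.
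\end{abstract}

\section{Introduction}
Merit functions turn the search for a Nash equilibrium into a minimization problem, and so offer a route to equilibria of games that are neither monotone nor potential. Consider a game in which player $\nu\in\{1,\dots,N\}$ solves
\[
\min_{\x^\nu\in\X^\nu}\ \theta_\nu(\x^\nu,\x^{-\nu}),
\]
where $\x^{-\nu}$ collects the rival strategies and the cost $\theta_\nu$, possibly an expectation, is smooth and convex in $\x^\nu$. Let $\X\triangleq\prod_\nu\X^\nu$. For $\alpha>0$, the regularized Nikaido--Isoda ({\bf NI}) value function \cite{NI,HK} is
\begin{equation}\label{eq:V}
V_\alpha(\x)\triangleq\max_{\y\in\X}\ \sum_{\nu=1}^N\Big[\theta_\nu(\x)-\theta_\nu(\y^\nu,\x^{-\nu})-\tfrac\alpha2\|\x^\nu-\y^\nu\|^2\Big].
\end{equation}
It is nonnegative on $\X$ and vanishes exactly at the equilibria. The maximizer $\y_\alpha(\x)$ is the proximal best response, and we put $\dd_\alpha(\x)\triangleq\x-\y_\alpha(\x)$.

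Since $V_\alpha$ need not be convex, a descent method can only be expected to reach a stationary point. Von Heusinger and Kanzow \cite{HK} showed that all stationary points are equilibria if
\begin{equation}\label{eq:reg}
\Rs_\alpha(\x)\triangleq\sum_{\nu=1}^N\big[\nabla\theta_\nu(\x)-\nabla\theta_\nu(\y^\nu_\alpha(\x),\x^{-\nu})\big]^\top\dd_\alpha(\x)>0
\qquad\text{whenever }\dd_\alpha(\x)\ne0 .
\end{equation}
We call such a game \emph{regular}. Marrinan, Shanbhag, and Yousefian \cite{MSY} proved that a sampled projected gradient method finds an $\epsilon$-stationary point of $V_\alpha$ with $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-4})$ samples, and they invoke \eqref{eq:reg} to pass from stationary points to equilibria. Their rate does not use \eqref{eq:reg}, and \eqref{eq:reg} comes with no rate. This leaves a basic question open: \emph{how hard is it to compute an approximate equilibrium of a regular game?}

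\subsection{Prior research}
Three lines of work bear on this question.

\medskip\noindent (i) \emph{Relaxation and descent schemes.} Relaxation methods move part of the way toward a best response \cite{UR,KU}. Fukushima \cite{Fuk} used the analogous direction to decrease a regularized gap function. Von Heusinger and Kanzow \cite{HK2} treated relaxation as a line-search method for $V_\alpha$ and proved global convergence. Gap functions also serve as Lyapunov functions for continuous-time best-response dynamics, for instance in zero-sum games \cite{HS}. Both steps of our algorithm are therefore classical. What is new is the rate obtained by combining them, and its optimality.

\medskip\noindent (ii) \emph{Hardness of equilibria.} Exponential query bounds for fixed points and equilibria rest on the hidden-path idea of Hirsch, Papadimitriou, and Vavasis \cite{HPV}. See \cite{Bab,Rub} for randomized algorithms and constant Euclidean accuracy, and \cite{BCCH} for min-max problems. Hub\'a\v{c}ek and Yogev \cite{HY} attach a potential to the path and obtain hardness of continuous local search at high precision. Ghosh, Goldberg, and Hollender \cite{GGH} prove hardness for bimatrix games with a unique equilibrium. Biggar, Papadimitriou, and Piliouras \cite{BPP} show that tractable dynamics with a tractable Lyapunov function cannot exist for all games unless $\mathrm{PPAD}=\mathrm{CLS}$. None of these results addresses \eqref{eq:reg}, under which the game prescribes both the dynamics and the Lyapunov function. In contrast, the Minty condition, another substitute for monotonicity, permits polynomial-time algorithms \cite{AFSZ}.

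\medskip\noindent (iii) \emph{Complexity of stationarity.} Finding an $\epsilon$-stationary point of a general smooth function requires $\Omega(\epsilon^{-2})$ queries \cite{CDHS}, and as many rounds when polynomially many queries are made in parallel \cite{ZHTS}. We borrow from this literature, and from \cite{Nem}, the device of concealing random directions behind locally constant functions.

\subsection{Motivation, contributions, and outline}
By compactness, a regular game satisfies $\Rs_\alpha\ge\mu$ on $\{V_\alpha\ge\varepsilon\}$ for some \emph{margin} $\mu>0$. A stationarity residual of order $\mu$ then certifies an approximate equilibrium (Section~\ref{sec:model}). The bounds of \cite{MSY} thus become $\mathcal O(\mu^{-2})$ iterations and $\mathcal O(\mu^{-4})$ samples, and we know of no better published guarantee. We find the optimal dependence on $\mu$ for queries and for rounds.

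\begin{tcolorbox}
{\bf Contributions.} Consider the computation of a point with $V_\alpha\le\varepsilon+\mu$ in a regular game with margin $\mu$ above the level $\varepsilon$. The lower bounds below hold for a constant $\varepsilon$, with bounded diameter and smoothness constants.
\begin{itemize}
\item[(I)] The dimension-free query complexity is $\Theta(\mu^{-4/3})$ (Theorems~\ref{thm:upper} and~\ref{thm:43}). Projected gradient descent on $V_\alpha$ can need $\Omega(\mu^{-2})$ steps (Proposition~\ref{prop:gd}).
\item[(II)] With polynomially many queries per round, the optimal number of rounds is $\Theta(\mu^{-1})$ (Proposition~\ref{prop:par} and Theorem~\ref{thm:two}).
\item[(III)] Regularity alone does not give tractability. Constant accuracy requires $e^{\Omega(n)}$ queries in dimension $n$, even for symmetric two-player games that have a unique equilibrium and satisfy \eqref{eq:reg} for all $\alpha>0$ (Theorem~\ref{thm:two}).
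\end{itemize}
\end{tcolorbox}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:two} constructs the hard two-player games. Section~\ref{sec:three} adds a third player to obtain the exponent $4/3$.

\medskip\noindent{\bf Notation.} Norms are Euclidean, and derivatives are measured in operator norm. We write $\Pi_\X$ for the projection onto $\X$ and $[a]_+\triangleq\max\{a,0\}$. Throughout, $\eta$ is a fixed $C^\infty$ function with $\eta=0$ on $(-\infty,0]$, $\eta=1$ on $[1,\infty)$, and $\eta'>0$ on $(0,1)$.

\section{Background and Preliminaries}\label{sec:prelim}
\subsection{The Regularized {\bf NI} Function}
We work under the standing assumption of \cite{MSY}.

\begin{assumption}[{\bf Player problems}]\label{ass}
The sets $\X^\nu$ are compact and convex, and $\X$ has diameter at most $D$. Each $\theta_\nu$ is continuously differentiable near $\X$. On $\X$, it is convex in $\x^\nu$, is $L_0$-Lipschitz, and has an $L_1$-Lipschitz gradient.
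\end{assumption}

The next lemma is essentially contained in \cite{HK,MSY}.

\begin{lemma}[{\bf Smoothness and descent}]\label{lem:basic}
The map $\y_\alpha$ is Lipschitz with constant $L_y\triangleq1+\sqrt NL_1/\alpha$, and $\nabla V_\alpha$ is Lipschitz with constant $L\triangleq(2NL_1+\alpha)(1+L_y)$. With $\y=\y_\alpha(\x)$ and $\dd=\dd_\alpha(\x)$,
\begin{equation}\label{eq:id}
\nabla V_\alpha(\x)^\top\dd=\Rs_\alpha(\x)+\sum_{\nu}\big[\nabla_{\x^\nu}\theta_\nu(\y^\nu,\x^{-\nu})-\alpha\dd^\nu\big]^\top\dd^\nu\ \ge\ \Rs_\alpha(\x).
\end{equation}
\end{lemma}
\begin{proof}
Strong convexity of the subproblems gives
$\alpha\|\y^\nu_\alpha(\x)-\y^\nu_\alpha(\bar\x)\|\le\alpha\|\x^\nu-\bar\x^\nu\|+L_1\|\x-\bar\x\|$, which yields $L_y$. By Danskin's theorem,
\[
\nabla V_\alpha(\x)=\sum_\nu\big[\nabla\theta_\nu(\x)-\nabla\theta_\nu(\y^\nu,\x^{-\nu})\big]+\big(\nabla_{\x^\nu}\theta_\nu(\y^\nu,\x^{-\nu})\big)_{\nu=1}^N-\alpha\dd .
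\]
This yields $L$ and the equality in \eqref{eq:id}. Each summand in \eqref{eq:id} is nonnegative by the optimality of $\y^\nu$.
\end{proof}

\subsection{Margins and Queries}\label{sec:model}
\begin{definition}[{\bf Margin}]
A game has \emph{margin $\mu\in(0,1]$ above the level $\varepsilon$} if $\Rs_\alpha(\x)\ge\mu$ for all $\x\in\X$ with $V_\alpha(\x)\ge\varepsilon$.
\end{definition}

To relate this to stationarity, let $\x^+=\Pi_\X[\x-\nabla V_\alpha(\x)/L]$. The projection inequality gives $\nabla V_\alpha(\x^+)^\top\dd_\alpha(\x^+)\le2DL\|\x-\x^+\|$. By \eqref{eq:id}, a residual $L\|\x-\x^+\|<\mu/(2D)$ implies $V_\alpha(\x^+)<\varepsilon$.

We shall use the margin differently. Let $\varphi_\tau$ be the flow of $\dot\x=\y_\alpha(\x)-\x$. It preserves $\X$, because $\x(\tau)=e^{-\tau}\x(0)+\int_0^\tau e^{s-\tau}\y_\alpha(\x(s))\,ds$ is a convex combination of feasible points. By \eqref{eq:id}, the excess $W\triangleq[V_\alpha-\varepsilon]_+$ satisfies
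\begin{equation}\label{eq:flow}
W(\varphi_\tau(\x))\le[W(\x)-\mu\tau]_+ .
\end{equation}

\begin{definition}[{\bf Oracle}]
A \emph{query} at $\x\in\X$ returns all $\theta_\nu(\x)$ and $\nabla\theta_\nu(\x)$, together with $\y_\alpha(\x)$, $V_\alpha(\x)$, and $\nabla V_\alpha(\x)$. A \emph{round} is a set of queries submitted simultaneously. An algorithm knows the strategy sets, may randomize, and outputs a point of $\X$.
\end{definition}

Lower bounds for this exact oracle apply in particular to methods that sample the players' gradients.

\section{An Inexact Relaxation--Gradient Algorithm}\label{sec:alg}
In this section Assumption~\ref{ass} holds and the game has margin $\mu$ above the level $\varepsilon$. The constants in $\mathcal O(\cdot)$ depend only on $N,L_0,L_1,D,\alpha$.

\subsection{Correction of a displacement}
A gradient step makes the cost of missing a target point quadratic in the distance to it, even if the target is unknown.

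\begin{lemma}[{\bf Correction}]\label{lem:corr}
Let $\hat\x,\pp\in\X$, let $\bg=\nabla V_\alpha(\hat\x)+\mathbf e$, and let $\x^+=\Pi_\X[\hat\x-\bg/(2L)]$. Then
\[
V_\alpha(\x^+)\le V_\alpha(\pp)+\tfrac32L\|\hat\x-\pp\|^2+\|\mathbf e\|^2/(4L).
\]
\end{lemma}
\begin{proof}
The point $\x^+$ minimizes the $2L$-strongly convex function $\bg^\top(\cdot-\hat\x)+L\|\cdot-\hat\x\|^2$ over $\X$. Comparing with $\pp$ and using the descent lemma, we obtain
\[
V_\alpha(\x^+)\le V_\alpha(\hat\x)+\nabla V_\alpha(\hat\x)^\top(\pp-\hat\x)+L\|\pp-\hat\x\|^2+\mathbf e^\top(\pp-\x^+)-L\|\pp-\x^+\|^2 .
\]
The first two terms sum to at most $V_\alpha(\pp)+\frac L2\|\pp-\hat\x\|^2$, and the last two to at most $\|\mathbf e\|^2/(4L)$.
\end{proof}

\subsection{Algorithm description and rates}
In time $\tau$ the flow gains $\mu\tau$. A relaxation step misses the flow by $\mathcal O(\tau^2)$, which costs $\mathcal O(\tau^4)$ after correction. We can therefore afford $\tau\asymp\mu^{1/3}$.

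\begin{algorithm}[htb]
\caption{{\bf NI}-based Relaxation--Gradient Method}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf input:} $\x_0\in\X$, $\tau\in(0,1]$, $K\in\mathbb N$.
\FOR{$k=0,\dots,K-1$}
\STATE Compute an estimate $\hat\y_k\in\X$ of $\y_\alpha(\x_k)$ and set $\hat\x_k:=(1-\tau)\x_k+\tau\hat\y_k$.
\STATE Compute an estimate $\bg_k$ of $\nabla V_\alpha(\hat\x_k)$ and set $\x_{k+1}:=\Pi_\X[\hat\x_k-\bg_k/(2L)]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\bf Convergence rate}]\label{thm:upper}
Let
\[
\tau=\min\Big\{1,\Big(\frac{\mu}{16L(1+L_y)^2D^2}\Big)^{1/3}\Big\},\qquad K=1+\Big\lfloor\frac{8V_\alpha(\x_0)}{\mu\tau}\Big\rfloor=\mathcal O(\mu^{-4/3}),
\]
and let $E_k\triangleq3L\tau^2\|\hat\y_k-\y_\alpha(\x_k)\|^2+\|\bg_k-\nabla V_\alpha(\hat\x_k)\|^2/(4L)$.

\noindent{\bf(i)} If $E_k\le\mu\tau/16$ for all $k$, then $V_\alpha(\x_K)\le\varepsilon+\mu$. In particular, $2K$ queries suffice.

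\noindent{\bf(ii)} If $\mathbb E[E_k]\le\mu\tau/16$ for all $k$, then an iterate drawn uniformly from $\x_0,\dots,\x_{K-1}$ satisfies $V_\alpha\le\varepsilon+\mu$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
The field $\dd_\alpha$ is bounded by $D$ and is $(1+L_y)$-Lipschitz. Hence
\[
\|\hat\x_k-\varphi_\tau(\x_k)\|\le\tfrac12(1+L_y)D\tau^2+\tau\|\hat\y_k-\y_\alpha(\x_k)\| .
\]
Apply Lemma~\ref{lem:corr} with $\pp=\varphi_\tau(\x_k)$, and then \eqref{eq:flow}. For $W_k\triangleq W(\x_k)$, we obtain
\[
W_{k+1}\le[W_k-\mu\tau]_++\tfrac34L(1+L_y)^2D^2\tau^4+E_k\le W_k-\min\{W_k,\mu\tau\}+\tfrac{\mu\tau}{16}+E_k .
\]
In case (i), induction gives $W_k\le\max\{W_0-\frac78k\mu\tau,\frac18\mu\tau\}$. In case (ii), summation gives $\sum_{k<K}\mathbb E[\min\{W_k,\mu\tau\}]\le W_0+K\mu\tau/8\le K\mu\tau/4$, and Markov's inequality completes the proof.
\end{proof}

If only the gradients $\nabla\theta_\nu$ are available, the accuracy in (i) costs $\mathcal O(\log(2/\mu))$ projected gradient steps on the strongly convex subproblems. Suppose next that only unbiased gradient samples of bounded variance are available. Then $\mathcal O(M)$ samples give estimates of $\y_\alpha$ and $\nabla V_\alpha$ with mean squared error $\mathcal O(1/M)$ \cite[Section~3]{MSY}. Part (ii) applies with $M=\mathcal O(\mu^{-4/3})$, for a total of $\mathcal O(\mu^{-8/3})$ samples.

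With parallel queries, the relaxation step can be replaced by classical Picard iteration.

\begin{proposition}[{\bf Round complexity}]\label{prop:par}
A point with $V_\alpha\le\varepsilon+\mu$ can be computed in $\mathcal O(\mu^{-1})$ rounds of $(2/\mu)^{\mathcal O(1)}$ queries each.
\end{proposition}
\begin{proof}
Let $\tau=1+\ln(1/\mu)$ and $h=\tau/M\le1$. Given $\x$, the Euler points $\pp_0=\x$, $\pp_{i+1}=(1-h)\pp_i+h\y_\alpha(\pp_i)$ satisfy $\|\pp_M-\varphi_\tau(\x)\|\le Dhe^{(1+L_y)\tau}$. Define feasible points by
\[
\pp^0_i=\x,\qquad\pp^{j+1}_0=\x,\qquad\pp^{j+1}_{i+1}=(1-h)\pp^{j+1}_i+h\y_\alpha(\pp^j_i).
\]
Passing from $j$ to $j+1$ takes one round of $M$ queries. Since $\|\pp^{j+1}_i-\pp_i\|\le hL_y\sum_{l<i}\|\pp^j_l-\pp_l\|$, induction gives $\|\pp^j_i-\pp_i\|\le D(hL_y)^j\binom ij\le D(L_y\tau)^j/j!$ for $i\le M$. Thus some $j=\mathcal O(\tau)$ and $M=(2/\mu)^{\mathcal O(1)}$ ensure $\frac32L\|\pp^j_M-\varphi_\tau(\x)\|^2\le\mu/2$.

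By Lemma~\ref{lem:corr} and \eqref{eq:flow}, a gradient step from $\pp^j_M$ yields a point with $W\le[W(\x)-\mu\tau]_++\mu/2$. It suffices to repeat this $\lceil2V_\alpha(\x_0)/(\mu\tau)\rceil$ times, at $\mathcal O(\tau)$ rounds each.
\end{proof}

\section{Lower bounds for two-player games}\label{sec:two}
From now on, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the dimension, on the integer $T$, or on the random vectors introduced below. A map is \emph{uniformly smooth} if it is $C^\infty$ and its derivatives of each positive order are bounded by such a constant. Let $\Bs$ be the closed ball of radius $4$ about the origin of $\R^n$.

\begin{theorem}[{\bf Hardness of regular games}]\label{thm:two}
There are constants $c_0,\varepsilon_*>0$ with the following property. For every sufficiently large multiple $n$ of $8$ and every integer $12\le T\le e^{c_0n}$, there is a family of symmetric two-player games on $\Bs\times\Bs$ such that the following hold.

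\noindent{\bf(i)} The costs are uniformly smooth and $1$-strongly convex in the player's own strategy, and the equilibrium is unique.

\noindent{\bf(ii)} For all $\alpha,\varepsilon>0$, each game is regular and has margin $c(\alpha,\varepsilon)/T$ above the level $\varepsilon$.

\noindent{\bf(iii)} For every algorithm that makes at most $e^{c_0n}$ queries in at most $T/4$ rounds, there is a game in the family on which the output satisfies $V_\alpha>\varepsilon_*/(1+\alpha)$ with probability at least $3/4$.
\end{theorem}

The choice $T\asymp1/\mu$ matches Proposition~\ref{prop:par}, and the choice $T=\lfloor e^{c_0n}\rfloor$ gives the exponential bound. The sum of the players' regrets is at least $V_\alpha$, so (iii) also applies to approximate equilibria in the usual sense.

\subsection{A long valley}
We dig a valley into the bowl $\|u\|^2$ along a hidden curve. The floor of the valley descends slowly. The curve also drifts slowly outward, and this drift keeps the rim of the valley free of saddle points.

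Split $\R^n$ into eight orthogonal blocks of equal dimension. For $-4\le k\le T+4$, let $a_k$ be a unit vector in block $k\bmod8$. Call these vectors \emph{admissible} if $|a_k^\top a_l|\le1/8$ for $k\ne l$, and assume this for now. Let $\psi(s)=\exp(-1/(4-s^2))$ for $|s|<2$ and $\psi(s)=0$ otherwise. For $s\in[-3,T+3]$, define
\[
a(s)\triangleq\frac{\sum_k\psi(s-k)a_k}{(\sum_k\psi(s-k)^2)^{1/2}},\qquad R(s)\triangleq\tanh s+\frac sT,\qquad\gamma(s)\triangleq R(s)a(s).
\]
The unit vector $a(s)$ is a combination of at most four orthonormal vectors, with nonnegative coefficients of sum at most $2$. The curve $\gamma$ is uniformly smooth, and we claim that
\begin{equation}\label{eq:chord}
\|\gamma(s)-\gamma(\bar s)\|\ge c\min\{1,|s-\bar s|\}.
\end{equation}

If $|s-\bar s|\le4$, all the $a_k$ involved are orthonormal, so $a(s)^\top a(\bar s)\ge0$. Because $(\log\psi)''<0$, the ratio of two consecutive positive coefficients has nonzero derivative. The coefficient curve is therefore an injective immersion, and periodicity and compactness give $\|a(s)-a(\bar s)\|\ge c|s-\bar s|$. If $|s-\bar s|>4$, admissibility gives $|a(s)^\top a(\bar s)|\le1/2$. Now
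\[
\|\gamma(s)-\gamma(\bar s)\|^2=(R(s)-R(\bar s))^2+R(s)R(\bar s)\|a(s)-a(\bar s)\|^2 .
\]
Since $\|a(s)-a(\bar s)\|^2\le3$, this is always at least $(R(s)-R(\bar s))^2/4$, which proves \eqref{eq:chord} when $\min\{s,\bar s\}\le1$. Otherwise the second term proves it.

Fix a small constant $\rho\le1/12$, and let $\Us$ be the open $3\rho$-neighborhood of $\gamma([-1,T+1])$. Let $u\in\Us$. By \eqref{eq:chord}, we have $\|\gamma'\|\ge c$, and the parameters with $\|u-\gamma(s)\|<3\rho$ lie in an interval of length at most $C\rho$. For small $\rho$, the function $\|u-\gamma(\cdot)\|^2$ is strongly convex on that interval. Hence it has a unique minimizer $s=s(u)$, and $h\triangleq u-\gamma(s)$ is orthogonal to $\gamma'(s)$. The implicit function theorem gives
\[
\nabla s=\frac{\gamma'}{\|\gamma'\|^2-h^\top\gamma''},\qquad\tfrac12\le\gamma'^\top\nabla s\le2,\qquad\nabla\|h\|^2=2h .
\]
Differentiating the first formula repeatedly shows that $s$ is uniformly smooth on $\Us$.

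Let $\phi_0(\sigma)=27e^{-1/\sigma}$ for $\sigma>0$ and $\phi_0(\sigma)=0$ otherwise. Put
\[
\phi(s)\triangleq\phi_0(-s)+\phi_0(s-T),\qquad q\triangleq\|h\|^2/\rho^2+\phi(s),\qquad\Ks\triangleq\{u\in\Us:q\le7\}.
\]
On $\Ks$ we have $s\in[-1,T+1]$ and $\|h\|\le\sqrt7\rho$, so $\Ks$ is compact. Also $|\phi'|\ge\phi$ there, and the two terms of $\nabla q=2h/\rho^2+\phi'\nabla s$ are orthogonal. Thus $\|\nabla q\|\ge cq$ on $\Ks$. The floor and the wall of the valley are described by
\[
f(s)\triangleq\frac{2(s-T)^2}{1+(s-T)^2}+\frac{\sqrt{1+(s-T)^2}-1}{T},\qquad A(q)\triangleq\int_0^q(1-\eta(\sigma-4))\,d\sigma .
\]
On $[-1,T+1]$ we have $0\le f\le4$, and $f'$ has the sign of $s-T$. For $s\le T-1$ we have $f\ge1$ and $|f'|\ge1/(2T)$. For $s\ge T-3$ we have $|f'|\ge cf$.

With a constant $M\ge4$ to be chosen, define on $\Us$
\begin{gather*}
P\triangleq MA(q)+(1-\eta(q-2))f(s)+\eta(q-2)\|u\|^2,\\
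\pi_1\triangleq(1-\eta(q-1))\,\eta(T-1-s),\qquad\pi_2\triangleq\eta(q-3)(1-\eta(q-6)),\qquad\pi\triangleq\pi_1+\pi_2,\\
\chi\triangleq\pi_2R(s)-\pi_1,\qquad w\triangleq\nabla P+\chi\gamma'(s).
\end{gather*}
Outside $\Ks$, put $P=MA(5)+\|u\|^2$, $\pi=\chi=0$, and $w=2u$. The definitions agree on $\Us\setminus\Ks$, so $P,\pi,w$ are uniformly smooth on $\Bs$. Define a \emph{clock} on a neighborhood of the support of $\pi$ by $\varsigma\triangleq s$ where $q<5/2$ and $\varsigma\triangleq-s$ where $q>5/2$. The function $P\ge0$ vanishes only at $\gamma(T)$, and
\begin{equation}\label{eq:low}
P(u)<1\quad\Longrightarrow\quad u\in\Ks,\quad s(u)>T-1,\quad\pi(u)=0 .
\end{equation}

\begin{lemma}[{\bf Properties of the valley}]\label{lem:valley}
For a suitable constant $M$, the following hold on $\Bs$.

\noindent{\bf(a)} $\|w\|\ge cP$ and $w^\top\nabla P\ge c(\|\nabla P\|^2+P^2/T)$.

\noindent{\bf(b)} Call $u$ \emph{slow} if $P(u)\ge1/4$ and $\|\nabla P(u)\|<c_1$, where $c_1$ is a sufficiently small constant. If $u$ is slow, then $\pi=1$ near $u$ and $-w(u)^\top\nabla\varsigma(u)\ge c$.
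\end{lemma}
\begin{proof}
Consider the open sets $\Sigma_1\triangleq\{q<1,\ s<T-3\}$ and $\Sigma_2\triangleq\{4<q<5,\ R(s)>\rho/2\}$. We show that $\chi\gamma'^\top\nabla P\ge0$ everywhere, that this quantity is at least $c/T$ on $\Sigma_1\cup\Sigma_2$, and that $\|\nabla P\|\ge cP$ outside $\Sigma_1\cup\Sigma_2$.

\emph{The region $q\le2$.} Here $P=Mq+f$ and $\nabla P=2Mh/\rho^2+(M\phi'+f')\nabla s$. The derivatives $\phi'$ and $f'$ never have opposite signs, so $\|\nabla P\|\ge c(q+|f'|)$. This is at least $cP$ outside $\Sigma_1$. Where $\pi_1>0$, we have $s<T-1$ and hence $-\gamma'^\top\nabla P\ge1/(4T)$.

\emph{The region $2\le q\le4$.} Here $\nabla P-M\nabla q$ is bounded independently of $M$. Choose $M$ so that $\|\nabla P\|\ge1$. Note that $\chi=0$ for $2\le q\le3$.

\emph{The region $3\le q\le7$.} Here $P=MA(q)+\|u\|^2$. Since $\gamma'^\top u=\gamma'^\top\gamma=RR'$ and $R\phi'\ge0$,
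\begin{equation}\label{eq:rim}
R\,\gamma'^\top\nabla P\ge2R^2R'\ge2R^2/T .
\end{equation}
This proves the claims about $\chi\gamma'^\top\nabla P$. Suppose that $4<q<5$ and $u\notin\Sigma_2$. If $R<-\rho/2$, then $s\in[-1,0]$ and $R'\ge c$, so \eqref{eq:rim} gives $\|\nabla P\|\ge c$. If $|R|\le\rho/2$, then $\phi(s)<1$ and so $\|h\|\ge\rho$. In that case $h^\top\nabla P\ge2h^\top u\ge2\|h\|(\|h\|-|R|)\ge\rho\|h\|$.

\emph{The points with $q\ge5$ or outside $\Ks$.} Here $\nabla P=2u$. Moreover $\|u\|\ge c$, because $P(u)\ge4M\ge16$, $P(0)=f(0)\le4$, and $P$ is $C$-Lipschitz.

Part (a) now follows from $w^\top\nabla P=\|\nabla P\|^2+\chi\gamma'^\top\nabla P$ and $\|w\|^2\ge\|\nabla P\|^2+\chi^2\|\gamma'\|^2$, since $P\le C$ and $|\chi|\ge\rho/2$ on $\Sigma_1\cup\Sigma_2$. For small $c_1$, all slow points lie in $\Sigma_1\cup\Sigma_2$. There $\pi=1$, and at a slow point
$-w^\top\nabla\varsigma=|\chi|\gamma'^\top\nabla s-\nabla P^\top\nabla\varsigma\ge\rho/4-Cc_1$. This proves (b).
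\end{proof}

\subsection{From the valley to a regular game}
Fix a constant $\bar p\ge2$ with $P\le\bar p/2$ on $\Bs$. For $p\in\{1,\bar p\}$, let
\[
r\triangleq\eta(P/p)\,w/\|w\|,\qquad r(\gamma(T))\triangleq0 .
\]
By Lemma~\ref{lem:valley}(a), the $j$th derivative of $w/\|w\|$ is $\mathcal O(P^{-j})$. Since $\eta$ vanishes to infinite order at $0$, the field $r$ is uniformly smooth. Writing $r'$ for its Jacobian, we have
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq r^\top r'r=\tfrac12r^\top\nabla\|r\|^2=\frac{\eta(P/p)^2\,\eta'(P/p)}{p\,\|w\|}\,w^\top\nabla P\ \ge0,
\end{equation}
with strict inequality where $0<P<p$. Let $\delta\le1/2$ be a small constant. For strategies $u,v\in\Bs$, put
\begin{equation}\label{eq:game}
e\triangleq u-v,\qquad F_1\triangleq e+\delta r(v),\qquad F_2\triangleq-e+\delta r(u),\qquad\theta_\nu\triangleq\tfrac12\|F_\nu\|^2\quad(\nu=1,2).
\end{equation}
This is a symmetric version of the imitation game used to encode fixed points \cite{MT,Bab}. The symmetry cancels the terms of $\Rs_\alpha$ that are linear in $e$, which could otherwise outweigh a margin of order $1/T$.

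\begin{lemma}[{\bf Symmetric lifting}]\label{lem:lift}
If $\delta$ is small enough, then for every $\alpha>0$ the game \eqref{eq:game} satisfies $\dd_\alpha=(F_1,F_2)/(1+\alpha)$, $\Rs_\alpha=\nabla V_\alpha^\top\dd_\alpha$, and
\begin{gather}
\|e\|^2\le2(1+\alpha)V_\alpha-\delta^2\big(\|r(u)\|^2+\|r(v)\|^2\big)\le3\|e\|^2,\label{eq:V0}\\
(1+\alpha)^2\Rs_\alpha\ge\|e\|^2+\delta^3\big(\Gamma(u)+\Gamma(v)\big).\label{eq:R0}
\end{gather}
\end{lemma}
\begin{proof}
The map $v\mapsto v-\delta r(v)$ sends $\Bs$ into itself, because $\|r\|\le1$ and $r(v)$ is a nonnegative multiple of $v$ for $\|v\|\ge3$. The unconstrained proximal responses are therefore feasible. With $F=(F_1,F_2)$, this gives $\dd_\alpha=F/(1+\alpha)$ and $V_\alpha=\|F\|^2/(2+2\alpha)$, and the sum in \eqref{eq:id} vanishes. Expanding $\|F\|^2$ and using $\|r(u)-r(v)\|\le C\|e\|$ proves \eqref{eq:V0}.

With $J=r'(v)$ and $\bar J=r'(u)$, differentiation gives
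\[
(1+\alpha)^2\Rs_\alpha=\|F_1-F_2\|^2+\delta\big[F_1^\top JF_2+F_2^\top\bar JF_1\big].
\]
Let $g=(F_1+F_2)/2=\delta(r(u)+r(v))/2$. Since $\|J-\bar J\|\le C\|e\|$, all vectors $\xi,\xi'$ of norm $\mathcal O(\|e\|)$ satisfy
\[
(g+\xi)^\top J(g+\xi')+(g-\xi)^\top\bar J(g-\xi')=g^\top(J+\bar J)g+\mathcal O(\|e\|^2),
\]
uniformly in $\delta$. For $\xi=-\xi'=(F_1-F_2)/2$, the left side is the bracket above. For $\xi=\xi'=\delta(r(v)-r(u))/2$, it is $\delta^2(\Gamma(v)+\Gamma(u))$. These two quantities thus differ by at most $C\|e\|^2$. As $\|F_1-F_2\|\ge(2-C\delta)\|e\|$, inequality \eqref{eq:R0} follows.
\end{proof}

\subsection{Query and iteration bounds}
We now draw the $a_k$ independently and uniformly from the unit spheres of their blocks. Recall \cite[Lemma~2.2]{Ball} that a uniform unit vector $a\in\R^d$ and a fixed $u\ne0$ satisfy
\begin{equation}\label{eq:conc}
\mathbb P\big(|a^\top u|\ge\sigma\|u\|\big)\le2\exp(-d\sigma^2/2).
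\end{equation}

\begin{lemma}[{\bf The end of the valley is hidden}]\label{lem:hide}
Consider an algorithm that makes at most $Q$ queries in at most $T/4$ rounds, where each query and the output specify a pair $u,v\in\Bs$. Suppose that an answer depends on the $a_k$ only through the restrictions of $P,w,\pi,\varsigma$ to the balls of radius $1/4$ about $u$ and $v$. Then, with probability at least $1-C(Q+T)T\exp(-cn)$, the $a_k$ are admissible and the output satisfies $P(u),P(v)\ge1$.
\end{lemma}
\begin{proof}
For $j\ge0$, call $u$ \emph{$j$-blind} if $|a_k^\top u|\le1/8$ for all $k>j$. For such $u$ and $s\ge j+2$,
\[
\|u-\gamma(s)\|\ge R(s)-a(s)^\top u\ge\tanh2-\tfrac14>\tfrac14+3\rho .
\]
On the ball of radius $1/4$ about $u$, the four functions can thus be computed from the arc $\gamma|_{[-3,j+2]}$, and hence from the $a_k$ with $k\le j+3$. If $j+2\le T-1$, then also $P(u)\ge1$ by \eqref{eq:low}.

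Run a simulation in which round $l$ is answered from the $a_k$ with $k\le3l$, as though its points were $3(l-1)$-blind. Answer arbitrarily if this recipe is undefined, and treat the output as one more round. The points of round $l$ in the simulation are independent of the $a_k$ with $k>3(l-1)$. By \eqref{eq:conc} and a union bound, with the stated probability the $a_k$ are admissible and all these points are indeed $3(l-1)$-blind. On this event the simulation coincides with the true run. Finally, $3T/4+2\le T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take the games \eqref{eq:game} with $p=\bar p$ and admissible $a_k$. By \eqref{eq:V0}, the only equilibrium is $u=v=\gamma(T)$, and (i) follows.

Regularity follows from \eqref{eq:Gamma} and \eqref{eq:R0}. If $V_\alpha\ge\varepsilon$, then by \eqref{eq:V0} one of $\|e\|,P(u),P(v)$ exceeds a positive number depending only on $\alpha$ and $\varepsilon$. Since $P/\bar p\le1/2$, Lemma~\ref{lem:valley}(a), \eqref{eq:Gamma}, and \eqref{eq:R0} give the margin in (ii).

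The answer to a query depends only on $r$ near $u$ and $v$, so Lemma~\ref{lem:hide} applies. For small $c_0$ and large $n$, with probability at least $3/4$ the vectors are admissible and the output has $(1+\alpha)V_\alpha\ge\delta^2\eta(1/\bar p)^2\triangleq2\varepsilon_*$. Averaging over the $a_k$ proves (iii).
\end{proof}

On the same games, gradient descent is quadratically slower than the flow. By \eqref{eq:V0}, every Lipschitz constant of $\nabla V_\alpha$ is at least $2/(1+\alpha)$, so the next statement covers all stepsizes allowed in \cite{MSY}.

\begin{proposition}[{\bf Gradient descent}]\label{prop:gd}
Let $\delta$ be small enough. On the games of Theorem~\ref{thm:two}, exact projected gradient descent on $V_\alpha$, started at the origin with stepsizes at most $1+\alpha$, needs $\Omega(T^2)$ steps to reach $V_\alpha\le\varepsilon_*/(1+\alpha)$.
\end{proposition}
\begin{proof}
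We have $V_\alpha(u,u)=\delta^2\eta(P(u)/\bar p)^2/(1+\alpha)$. By symmetry the iterates are $(u_k,u_k)$, where $u_{k+1}=\Pi_\Bs[u_k-\lambda_k\nabla P(u_k)]$ and $0\le\lambda_k\le C\delta^2$. For small $\delta$, the steps are shorter than $\rho$ and $P(u_{k+1})\le P(u_k)-\|u_{k+1}-u_k\|^2$. Since $P(0)\le4\le M$, we have $q(u_k)\le1$ and $\sum_k\|u_{k+1}-u_k\|^2\le4$. In particular, the steps stay in $\Us$ and the projection is inactive.

Each step changes $s$ by at most $C$. While $s(u_k)\in[0,T/2]$, we have $-\nabla s^\top\nabla P=|f'|\,\|\nabla s\|^2\le C/T$, and so
\[
s(u_{k+1})-s(u_k)\le C/T+C\|u_{k+1}-u_k\|^2 .
\]
Crossing $[0,T/2]$ therefore takes $\Omega(T^2)$ steps. Until then $P(u_k)\ge1$.
\end{proof}

\section{Optimality of the exponent $4/3$}\label{sec:three}
\begin{theorem}[{\bf Matching lower bound}]\label{thm:43}
Fix $\alpha>0$. There are constants $L_0,L_1,D,c_*>0$ and $0<\varepsilon_0<\varepsilon_1$ with the following property. For every sufficiently small $\mu>0$, there is a family of regular three-player games with common strategy sets, of dimension polynomial in $1/\mu$, that satisfy Assumption~\ref{ass} and have margin $\mu$ above the level $\varepsilon_0$. For every algorithm that makes at most $c_*\mu^{-4/3}$ queries, there is a game in the family on which the output satisfies $V_\alpha>\varepsilon_1$ with probability at least $3/4$.
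\end{theorem}

Multiplying the costs and the regularization parameter by a common factor leaves the responses unchanged and multiplies $V_\alpha$ and $\Rs_\alpha$ by that factor. We may thus take $\alpha=1$ and drop the subscript. Put $t\triangleq T^{-1/4}$.

We keep the valley, whose end takes $\Omega(T)$ queries to find, and raise its margin from $t^4$ to $t^3$. To do so, we add a third player. In each clock interval of length $t$, this player is pushed a distance $t^2$ in a hidden direction, and the pushes lower $V$ at a rate of order $t^3$. A query reveals at most two directions, so this second route to a small value of $V$ also takes $\Omega(T)$ queries.

The construction uses constants $\kappa_1\le1$, $m$, $\kappa$, and $\Lambda$, chosen in this order, after which $T$ is taken large. The constants $c,C$ do not depend on them, whereas $C_m$ may depend on $m$.

\subsection{The third player}
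The third strategy set is
\[
\Zs\triangleq\big\{z=(z_1,\dots,z_T)\in(\R^T)^T:\ \|z\|\le4m,\ \|z_i\|\le\Lambda t\text{ for all }i\big\}.
\]
For $1\le i\le T$, let $b_i$ be a unit vector supported in the $i$th block, and put $\zeta_i\triangleq b_i^\top z/t^2$. Let $I_i\triangleq[(i-1)t,it]+t^{-3}\mathbb Z$, and define $S_i:\R\to\R$ by
\[
S_i(0)=0,\qquad S_i'(s)=t^{-1}\sum_{j\in\mathbb Z}\eta'(s/t-i+1-jT).
\]
The function $S_i$ increases by one on each interval of $I_i$, and is locally constant and integer-valued elsewhere. At any $s$, at most one $S_i$ has a nonzero derivative of some positive order. Put
\[
\lambda\triangleq t^3/m,\qquad B(s)\triangleq t^2\sum_iS_i'(s)b_i,\qquad Z_i(s)\triangleq\int_{-\infty}^s\exp(-\lambda(s-\sigma))S_i'(\sigma)\,d\sigma .
\]
Then $Z_i'=S_i'-\lambda Z_i$. Since $S_i(s)-t^3s$ has oscillation at most one, integration by parts gives $|Z_i-m|\le1$. For $z\in\Zs$ and $j=0,1,2$,
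\begin{equation}\label{eq:B}
\|B^{(j)}\|\le Ct^{1-j},\qquad|z^\top B^{(j)}|\le C\Lambda t^{2-j}.
\end{equation}

The solutions of $z'=B(s)-\lambda z$ approach the orbit $z^*(s)\triangleq t^2\sum_iZ_i(s)b_i$. The obvious Lyapunov function $\frac12\|z-z^*(s)\|^2$ would reveal all the $b_i$, so we modify it. Fix a smooth $1$-periodic function $p_0$ with $p_0(\xi)=\xi$ for $|\xi|\le1/8$, $|p_0|\le1/4$, and $|p_0'|\le1$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $[-4,4]$, and has $|\chi_0'|\le1$. Define
\begin{gather}
Y_i\triangleq Z_i(s)-\zeta_i,\qquad\varpi_i\triangleq\chi_0(Y_i-m)\,p_0(\zeta_i-S_i(s)),\qquad\ell_i\triangleq\tfrac12(Y_i+\varpi_i)^2+\tfrac12\varpi_i^2,\notag\\
\Hs(z,s)\triangleq\tfrac12\|z\|^2+t^4\sum_i\big(\ell_i-\tfrac12\zeta_i^2\big)=\tfrac12\|z_\perp\|^2+t^4\sum_i\ell_i\ \ge0,\label{eq:H}
\end{gather}
where $z_\perp$ is the component of $z$ orthogonal to all the $b_i$.

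\begin{lemma}[{\bf A Lyapunov function that hides its directions}]\label{lem:H}
If $m$ is large enough, the following hold on $\Zs\times\R$.

\noindent{\bf(a)} $\Hs$ and its first two derivatives are bounded by $C_m$. Moreover, $\|\nabla\Hs\|\le Cm$ and $|\Hs(z,s)-\Hs(z,0)|\le Cm$.

\noindent{\bf(b)} $z-\nabla_z\Hs=t^2\sum_i\beta_ib_i$ with $|\beta_i|\le3m$.

\noindent{\bf(c)} $\partial_s\Hs+\nabla_z\Hs^\top(B-\lambda z)\le-\lambda\Hs$.

\noindent{\bf(d)} If $s\notin I_i$ and $|\zeta_i|<1/8$, then $\ell_i-\frac12\zeta_i^2=\frac12Z_i^2$ near $(z,s)$.
\end{lemma}
\begin{proof}
We have $\Hs=\frac12\|z-z^*(s)\|^2+t^4\sum_i(Y_i\varpi_i+\varpi_i^2)$.

(a) Since $t^4T=1$, we have $\|z^*\|\le m+1$ and $\|z^*(s)-z^*(0)\|\le2$. The first two derivatives of $z^*$ are bounded by $C$, by $(z^*)'=B-\lambda z^*$ and \eqref{eq:B}. This settles the first term. Each summand of the second term is a function of $(Y_i,\zeta_i-S_i)$ that is bounded by $Cm$, as are its first two derivatives. The $z$-gradients of these arguments are $\pm b_i/t^2$, which are orthogonal for different $i$. Their $j$th derivatives in $s$, for $j=1,2$, are $\mathcal O(t^{-j})$ for one index and $\mathcal O(t^{3j})$ for the others. By the chain rule, the second term and its first two derivatives are bounded by $Cm$.

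(b) Here $\beta_i=Z_i+\varpi_i-(Y_i+2\varpi_i)\,\partial\varpi_i/\partial\zeta_i$. The partial derivative has absolute value at most $5/4$, and it vanishes unless $|Y_i-m|\le4$.

(c) Let a prime denote differentiation along $z'=B-\lambda z$. Then $z_\perp'=-\lambda z_\perp$, $Y_i'=-\lambda Y_i$, and $(\zeta_i-S_i)'=-\lambda\zeta_i$. If $|Y_i-m|>4$, then $\ell_i'=-2\lambda\ell_i$. Otherwise $|\zeta_i|\le5$ and $|\varpi_i'|\le\lambda(Y_i/4+5)$, so that for large $m$
\[
\ell_i'=-\lambda Y_i(Y_i+\varpi_i)+(Y_i+2\varpi_i)\varpi_i'\le-\lambda\big(\tfrac34Y_i^2-CY_i\big)\le-\lambda\ell_i .
\]
Now use the second expression in \eqref{eq:H}.

(d) Near such a point, $|Y_i-m|\le2$ and $S_i$ is an integer. Hence $\varpi_i=\zeta_i$ and $Y_i+\varpi_i=Z_i$.
\end{proof}

\subsection{The game and its margin}
We start from \eqref{eq:game} with $p=1$, so that $\|r\|=\eta(P)$. We call this the \emph{base game}, give its third player zero cost, and denote its functions by $V^0$ and $\Rs^0$. For small $\delta$,
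\begin{equation}\label{eq:d2}
\|F_2/2-\delta r(v)/2\|\le\|e\| .
\end{equation}
Let $\varrho\triangleq-\frac12\nabla\varsigma(v)^\top F_2$, the rate at which the flow advances the clock $\varsigma(v)$. By Lemma~\ref{lem:valley}(b) and \eqref{eq:d2}, there are constants $c_2>0$ and $0<e_0\le\delta\eta(1/4)/6$ such that $\varrho\ge c_2$ whenever $v$ is slow and $\|e\|\le e_0$. Define
\[
\omega(u,v)\triangleq\pi(v)\,\varrho\,\eta(\varrho/c_2),\qquad\theta_3(u,v,z)\triangleq\frac{\omega}{1-\lambda\omega}\Big(\frac\lambda2\|z\|^2-z^\top B(\varsigma(v))\Big),
\]
where a product containing $\pi(v)$ is zero off the support of $\pi$. The function $\omega$ is uniformly smooth and $0\le\omega\le C$. For large $T$, the cost $\theta_3$ is convex in $z$. By \eqref{eq:B}, it satisfies $|\theta_3|+\|\nabla\theta_3\|\le C\Lambda t$ and $\|\nabla^2\theta_3\|\le C\Lambda$.

Put $\Delta\triangleq\omega(B(\varsigma(v))-\lambda z)$. Up to a term independent of $y$, the proximal objective of player 3 is $\|y-z-\Delta\|^2/(2-2\lambda\omega)$. Her response is therefore $\y^3=\Pi_\Zs[z+\Delta]$. With the outward normal vector $\nn\triangleq z+\Delta-\y^3$, her contribution to \eqref{eq:V} is
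\[
V_3\triangleq\frac{\|\Delta\|^2-\|\nn\|^2}{2(1-\lambda\omega)}.
\]
Both $\nn$ and $\dd^3=\nn-\Delta$ have norm at most $\|\Delta\|\le Ct$. The first and second derivatives of $\Delta$ are $\mathcal O(1)$ and $\mathcal O(1/t)$, and those taken in $u$ alone are $\mathcal O(t)$. As a function of $z+\Delta$, the vector $\nn$ is $1$-Lipschitz and is the gradient of $\frac12\|\nn\|^2$. It follows that $|V_3|+\|\nabla V_3\|\le Ct$, that $\nabla V_3$ is $C$-Lipschitz, and that $\nabla_uV_3$ is $Ct$-Lipschitz in $u$.

Finally, we alter the cost of player 1 near the diagonal $u=v$. The response to a point near the diagonal lies outside the altered zone, so this replaces $V_3$ by a function of our choice without changing the flow there. Define
\begin{gather*}
H(v,z)\triangleq\pi(v)\Hs(z,\varsigma(v))+(1-\pi(v))\Hs(z,0),\qquad G\triangleq\eta(4P(v)-1)\Big(P(v)+\frac{\kappa_1}{m}H\Big),\\
U\triangleq\big(1-\eta(\|e\|^2/e_0^2-1)\big)(\kappa G-V_3),\qquad\theta_1\triangleq\tfrac12\|F_1\|^2+U,\qquad\theta_2\triangleq\tfrac12\|F_2\|^2 .
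\end{gather*}
By Lemma~\ref{lem:H}(a), we have $\|\nabla H\|\le Cm$, and $G$ and its first two derivatives are bounded by $C_m$. Hence $|U|$, $\|\nabla U\|$, and the Lipschitz constant of $\nabla_uU$ in $u$ are at most $C_m\kappa+Ct$. For small $\kappa$ and large $T$, the cost $\theta_1$ is thus convex in $u$. Assumption~\ref{ass} holds on $\Bs\times\Bs\times\Zs$ with constants independent of $T$. Set
\[
\varepsilon_0\triangleq\delta^2/2+\kappa(\bar p+1),\qquad\varepsilon_1\triangleq\delta^2/2+\kappa(\bar p+2).
\]
Call an index $i$ \emph{active at $v$} if $0\in I_i$, or if $v\in\operatorname{supp}\pi$ and $\varsigma(v)\in I_i$. Apart from $1$ and $T$, at most two indices are active at any $v$.

\begin{lemma}[{\bf Regularity and margin}]\label{lem:margin}
The constants can be chosen so that the following hold for all large $T$.

\noindent{\bf(a)} The game is regular and has margin $c_2\kappa\lambda$ above the level $\varepsilon_0$.

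\noindent{\bf(b)} If $P(u),P(v)\ge1$, and at least $T/2$ indices are inactive at $v$ and satisfy $|\zeta_i|<1/8$, then $V(u,v,z)>\varepsilon_1$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:V0}, we have $V^0\le\frac34\|e\|^2+\delta^2/2$. We distinguish three cases.

\smallskip\emph{Case 1: $P(v)<1/4$.} By \eqref{eq:low}, $U$ and $\theta_3$ vanish whenever the second strategy is near $v$. So $V=V^0$ and $\Rs=\Rs^0$. By \eqref{eq:Gamma} and \eqref{eq:R0}, we have $\Rs>0$ unless $u=v=\gamma(T)$, where $\dd=0$. If $V\ge\varepsilon_0$, then $\|e\|^2\ge\kappa$ and $\Rs\ge\kappa/4$.

\smallskip\emph{Case 2: $\|e\|\ge e_0$.} The costs and their gradients differ from those of the base game by at most $C_m\kappa+C\Lambda t$. By strong convexity of the subproblems, a bound of the same form holds for the responses. For small $\kappa$ and large $T$, we obtain $|\Rs-\Rs^0|+|V-V^0|\le e_0^2/8$. Thus
\begin{equation}\label{eq:far}
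\Rs\ge e_0^2/8,\qquad V\ge\tfrac{\delta^2}{4}\big(\|r(u)\|^2+\|r(v)\|^2\big)+e_0^2/8 .
\end{equation}

\smallskip\emph{Case 3: $P(v)\ge1/4$ and $\|e\|<e_0$.} The base response $\y^1=u-F_1/2$ satisfies $\|\y^1-v\|=\frac12\|e-\delta r(v)\|>2e_0$. So $U$ vanishes near $(\y^1,v,z)$, and by convexity $\y^1$ is still the response of player 1. The same is true at nearby profiles. Consequently, near the given profile,
\begin{equation}\label{eq:prog}
\dd^1=F_1/2,\qquad\dd^2=F_2/2,\qquad V=V^0+U+V_3=V^0+\kappa G .
\end{equation}
Only player 3 contributes to the sum in \eqref{eq:id}, and her term is $-\nn^\top\dd^3/(1-\lambda\omega)$. Hence $\Rs\ge\Rs^0+\kappa\nabla G^\top\dd-Ct\|\nn\|$. In the rest of this case, $P$ and $\nabla P$ are evaluated at $v$. Lemma~\ref{lem:valley}(a), \eqref{eq:d2}, and Young's inequality give a constant $c_3>0$ with
\[
\nabla P^\top\dd^2\ge c_3\big(\|\nabla P\|^2+1/T\big)-C\|e\|^2 .
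\]
We differentiate $G$ and use $\eta'\ge0$ and $0\le H\le C_m$. For small $\kappa$, the resulting term $-\kappa C_m\|e\|^2$ is absorbed by \eqref{eq:R0}, and we obtain
\begin{equation}\label{eq:key}
\Rs\ge\frac{\|e\|^2}{8}+\frac{\delta^3\Gamma(v)}{4}+\kappa\,\eta(4P-1)\Big[c_3\|\nabla P\|^2+\frac{c_3}{T}+\frac{\kappa_1}{m}\nabla H^\top\dd\Big]-Ct\|\nn\| .
\end{equation}

Suppose first that $v$ is not slow, so that $\|\nabla P\|\ge c_1$. Since $|\nabla H^\top\dd|\le Cm$, we can choose $\kappa_1$, independently of $m$, so that the bracket is at least $c_3c_1^2/2$. The last term of \eqref{eq:key} is $\mathcal O(t^2)$, and by \eqref{eq:low} it vanishes unless $P\ge1$. For large $T$, therefore,
\[
\Rs\ge\|e\|^2/8+\delta^3\Gamma(v)/4+c\kappa\,\eta(4P-1)>0 .
\]
If $V\ge\varepsilon_0$, then \eqref{eq:prog} gives $\frac34\|e\|^2+\kappa C_m\eta(4P-1)\ge\kappa$. So $\Rs$ exceeds a positive number independent of $T$.

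Suppose next that $v$ is slow. Then $P\ge1$, $H=\Hs(z,\varsigma(v))$ nearby, and $\omega=-\nabla\varsigma^\top\dd^2\ge c_2$. Since $\dd^3=\nn-\Delta$, Lemma~\ref{lem:H}(c) yields
\[
\nabla H^\top\dd=-\omega\big[\partial_s\Hs+\nabla_z\Hs^\top(B-\lambda z)\big]+\nabla_z\Hs^\top\nn\ \ge\ c_2\lambda H+\nabla_z\Hs^\top\nn .
\]
By Lemma~\ref{lem:H}(b), the point $\y^3-\nabla_z\Hs=-\dd^3+t^2\sum_i\beta_ib_i$ has norm at most $3m+Ct$, and its blocks have norm at most $Ct+3mt^2$. For large $\Lambda$ and then large $T$, the ball of radius $\Lambda t/2$ about this point lies in $\Zs$. As $\nn$ is an outward normal to $\Zs$ at $\y^3$, it follows that $\nabla_z\Hs^\top\nn\ge\Lambda t\|\nn\|/2$. Choose $\Lambda$ so that $\kappa\kappa_1\Lambda/(2m)$ exceeds the constant $C$ in \eqref{eq:key}. Then
\[
\Rs\ge\|e\|^2/8+\kappa c_3/T+c_2\lambda\,\kappa\kappa_1H/m>0 .
\]
If $V\ge\varepsilon_0$, then \eqref{eq:prog} gives $\frac34\|e\|^2+\kappa\kappa_1H/m\ge\kappa$, and so $\Rs\ge c_2\kappa\lambda$ for large $T$. The margins found in the other cases do not depend on $T$, while $\lambda\to0$. This proves (a).

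\smallskip(b) Here $\|r(u)\|=\|r(v)\|=1$. If $\|e\|\ge e_0$, the claim follows from \eqref{eq:far}, provided that $\kappa(\bar p+2)<e_0^2/8$. Otherwise \eqref{eq:prog} gives $V\ge\delta^2/2+\kappa\kappa_1H/m$. By \eqref{eq:H} and Lemma~\ref{lem:H}(d), we have $H\ge(m-1)^2/4$. It suffices to choose $m$ with $\kappa_1(m-1)^2/(4m)>\bar p+2$.
\end{proof}

\subsection{The query bound}
\begin{proof}[Proof of Theorem~\ref{thm:43}]
Let $T=\lfloor(c_2\kappa/(m\mu))^{4/3}\rfloor$, so that $c_2\kappa\lambda\ge\mu$, and let $n=8T$. The family consists of the games above, for all admissible $a_k$ and all unit vectors $b_i$. By Lemma~\ref{lem:margin}(a), they are regular and have the required margin. Draw all $a_k$ and $b_i$ independently and uniformly, and consider an algorithm that makes at most $T/8$ queries.

The answer at $(u,v,z)$ is determined by the costs $\theta_\nu$, with the strategy of player $\nu$ arbitrary and the rival strategies near their queried values. Recall that $U=0$ for $\|e\|\ge2e_0$, and that $2e_0<1/4$. The answer therefore depends on the $a_k$ only as permitted in Lemma~\ref{lem:hide}. Applying that lemma for fixed $b_i$, we find that with probability $1-o(1)$ as $T\to\infty$, the $a_k$ are admissible and the output has $P(u),P(v)\ge1$.

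Now fix admissible $a_k$. The answer depends on the $b_i$ only through $B$ near $\varsigma(v)$ and through $H$ near $(v,z)$. By \eqref{eq:H} and Lemma~\ref{lem:H}(d), if all inactive indices have $|\zeta_i|<1/8$, it can be computed from the $b_i$ of the active indices alone. Run a simulation that reveals $b_i$ when $i$ first becomes active and always answers in this way. Treat the output as one more query.

Given the history of the simulation, the unrevealed $b_i$ are independent and uniform. Since $\|z_i\|\le\Lambda t$, inequality \eqref{eq:conc} shows that an unrevealed index has $|\zeta_i|\ge1/8$ at a given query with probability at most $2\exp(-\sqrt T/(128\Lambda^2))$. There are at most $T^2$ pairs of a query and an index. So with probability $1-o(1)$ this never happens, and the simulation coincides with the true run. At most $2(T/8+1)+2\le T/2$ indices are ever revealed.

Thus, with probability at least $3/4$ for large $T$, the $a_k$ are admissible and the output satisfies the hypotheses of Lemma~\ref{lem:margin}(b). Averaging over the games completes the proof.
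\end{proof}

\section{Concluding remarks}
The computational value of condition \eqref{eq:reg} lies in its margin. Without a margin, equilibria remain exponentially hard to find. With margin $\mu$, the best-response direction carries information that gradient descent on $V_\alpha$ ignores. Using it lowers the cost from $\mu^{-2}$ to $\mu^{-4/3}$ queries, or to $\mu^{-1}$ rounds, and both exponents are optimal. Our lower bounds concern a fixed accuracy and let the dimension grow. We do not claim that the sample bound $\mathcal O(\mu^{-8/3})$ is optimal. The construction for the exponent $4/3$ uses three players and costs whose third derivatives are not uniformly bounded. We leave open whether this exponent persists for two players or for smoother costs.

\end{document}
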